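# Tight Error–Backlog Trade-offs for Multi-Layer Hierarchical Inference under Smoothness and Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical inference, a job climbs through $K$ layers of models until one of them answers it. Lyapunov methods enforce each layer's budget with a virtual queue. With queues of size $B$, their standard guarantee is an excess error of order $1/B$, with a constant that can grow linearly in $K$. We determine the optimal trade-off for a chain of layers with i.i.d. unit-size jobs. Suppose that the best achievable error is smooth and curved in the exit distribution, that every budget binds at a positive price, and that some budget lies in $[0.1,0.9]$. For large $B$, the smallest excess error is then $\Theta(\Lambda^3/B^2)$, where $\Lambda$ is an explicit function of the budgets and $B$. It is bounded for geometrically decreasing budgets, never exceeds $O(\log\min\{K,B\})$, and has this order for evenly spaced budgets. Our controller keeps every queue at most $B$ on every sample path. The lower bound applies to all policies, even those that know the job distribution and limit only their mean backlog. For one task type with independent, regularly calibrated confidences, we prove two extensions. Every single-entry, multi-destination hierarchy with $N$ nodes admits excess error $O(\log^3(NB)/B^2)$. In a chain whose budgets all bind, the rate $\Lambda^3/B^2$ is attained without any feedback from the oracle.

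## 1 Introduction

A hierarchical inference (HI) system places increasingly expensive models between a user and an oracle. Each model examines a job, computes a confidence score, and either answers or offloads. The upper layers can serve only a fraction of the traffic, so the thresholds at different layers must be chosen together.

Zhang et al. (2026) study such systems at arbitrary depth, with labels available only at the oracle. They combine exponential weights with one virtual queue per node. Their bound on the excess error has a learning term, a discretization term and a Lyapunov term. The first vanishes with time and the second with a finer grid. The third remains: it is of order $1/v$ when the queues are of order $v$, and its constant is a sum over the nodes. This term governs the long-run accuracy of a system that can absorb only bounded bursts. We ask how small it can be, and how much of its dependence on depth is necessary.

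The difficulty is that the queues are coupled, since a job that reaches one layer has loaded all the layers below. We handle the coupling geometrically. Represent each job by a point of $[0,1)$, so that it visits layer $k$ exactly when its point lies below that layer's traffic share. When the share equals the budget, a backlog is an excess of points in a rectangle of the time–position plane. Fixed thresholds generate independent uniform points. A good policy must spread the points more evenly than chance does, and it pays in accuracy for every bias that it introduces.

We obtain four results.

- *A tight law for each budget profile.* For chains satisfying the smoothness, curvature and budget conditions of Corollary 4.4, and for large $B$, the optimal excess error is $\Theta(\Lambda^3/B^2)$. Hard caps and limits on mean backlog give the same rate.
- *The worst-case cost of depth.* Smoothness alone gives $O(\log^3\min\{K,B\}/B^2)$. An explicit family with evenly spaced budgets attains this order at every depth. On that family the Lyapunov term above is of order $K/B$.
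- *Multi-destination offloading.* With one entry node, one task type and independent regular confidences, the excess error is $O(\log^3(NB)/B^2)$ for any depth and widths.
- *Terminal-only feedback.* For a chain with independent regular confidences, one task type and binding budgets, the controller needs no labels. With several types of known frequencies and overlapping exit distributions, it can be learned at a cost polynomial in depth.

## 2 Related Work

**Hierarchical Inference.** Al-Atat et al. (2024) prove regret bounds for two layers. Beytur et al. (2024) add resource constraints through Lyapunov optimization, and Zhang et al. (2026) extend that approach to deep systems. Chakrabarti et al. (2021) formulate two-layer offloading under a token bucket as a Markov decision process. Choosing early-exit thresholds as quantiles that meet a budget is standard (Huang et al., 2018).

**Utility–Delay Trade-offs.** Drift-plus-penalty gives gap $O(1/v)$ with backlog $O(v)$ (Neely, 2010). Berry and Gallager (2002) showed that a single queue with strictly convex cost has gap $\Omega(1/B^2)$. Neely (2007) extended this square-root law to a fixed number of queues and attained it up to a logarithmic factor. The exponent $2$ is thus classical. Our subject is the dependence on the number and arrangement of the queues.

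**Discrepancy.** Balancing Haar functions online is due to Dwivedi et al. (2019); see also Bansal et al. (2020). Smirnov (2026) assigns different widths to different scales while controlling a total Fisher cost. Lei (2026) gives matching bounds for online two-sample thinning on the line. Our controller builds on the first two of these ideas.

Our lower bound adapts the Riesz-product proof by Halász (1981) of the theorem of Schmidt (1972). The cubed logarithm for evenly spaced budgets is the one in the small ball probability of the Brownian sheet (Talagrand, 1994; see Bilyk et al., 2026, for recent work). Those results concern the largest discrepancy. Here we bound a *mean* backlog, allow the policy to waste capacity, and treat arbitrary budget profiles. None of them is used as a black box.

## 3 System Model

**Jobs and Layers.** There are $K\ge2$ layers with fixed models, and one job arrives per slot. A job has a type $y$ in a finite set $\mathcal Y$. At each layer $k<K$ it has a confidence $z_k$ and an error $b_k\in\{0,1\}$. Layer $K$ is the oracle, so $b_K=0$. Jobs are i.i.d. Unless stated otherwise, the joint law within a job is arbitrary.

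Job $t$ visits layers $1,\dots,\ell_t$ and incurs the error of its exit layer $\ell_t$. The decision at layer $k$ may use $y,z_1,\dots,z_k$, earlier jobs and private randomness. In the lower bound, the policy knows the job distribution and sees all data of earlier jobs.

**Budgets and Queues.** A visit costs one unit. The budgets are $1=\gamma_1>\gamma_2>\dots>\gamma_K>0$, and we put $\gamma_{K+1}=0$. The virtual queues start empty and follow
$$Q_k(t)=\big[Q_k(t-1)+\mathbf 1\{\ell_t\ge k\}-\gamma_k\big]_+ .$$
Thus $Q_k(t)$ is the largest excess of visits over budget in a window ending at $t$.

**Problem Formulation.** A *static rule* $\pi$ ignores earlier jobs. It has an error $\operatorname{err}(\pi)$ and an exit law $q$ on $\{1,\dots,K\}$. Write $r_k(q)=\sum_{i\ge k}q_i$, and call the rule *feasible* if $r_k(q)\le\gamma_k$ for all $k$. Let $\Phi(q)$ be the least error with exit law $q$, and let $\Phi^*$ be the least feasible error.

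The *gap* of a policy is the limit superior of its expected average error, minus $\Phi^*$. Put $\bar Q_k=\limsup_T T^{-1}\sum_{t\le T}\mathbb EQ_k(t)$. We study two quantities:

- $\varepsilon_{\rm cap}(B)$, the infimum of the gap when $Q_k(t)\le B$ surely for all $k,t$;
- $\varepsilon_{\rm mean}(B)$, the infimum of the gap when $\bar Q_k\le B$ for all $k$.

Clearly $\varepsilon_{\rm mean}\le\varepsilon_{\rm cap}$. Throughout, $B$ is an integer, and $c,C,C_0,B_0$ are positive absolute constants. We write $\chi^2(q\|p)=\sum_k(q_k-p_k)^2/p_k$ and $d^2(q,p)=\sum_k(\sqrt{q_k}-\sqrt{p_k})^2$.

**Definition 3.1 (Smoothness).** Let $0<\kappa\le1$. A static rule $\pi$ with exit law $p$ is *$(L,\kappa)$-smooth* if there is a vector $g$ with the following property. Every law $q$ with $|q_k-p_k|\le\kappa p_k$ for all $k$ is the exit law of a static rule $\pi_q$ such that
$$\operatorname{err}(\pi_q)\le\operatorname{err}(\pi)+\langle g,q-p\rangle+L\chi^2(q\|p).$$

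**Assumption 3.2 (Binding Budgets and Curvature).** Let $p_k=\gamma_k-\gamma_{k+1}$. There are prices $\lambda_2,\dots,\lambda_K>0$ and $\alpha>0$ such that, for all $q$,
$$\Phi(q)+\sum_{k\ge2}\lambda_k\,(r_k(q)-\gamma_k)\ge\Phi(p)+\alpha\,d^2(q,p).$$

This implies $\Phi^*=\Phi(p)$. The two conditions play the role of the smooth, strictly convex cost in the Berry–Gallager law. The following concrete model implies smoothness for suitable rules (Proposition 4.5). We use it only where stated.

**Assumption 3.3 (Independent Regular Confidences).** Given the type, the pairs $(z_k,b_k)$ are independent across layers, and $z_k$ has no atoms. Let $s\in(0,1)$ be the upper quantile of $z_k$, so that small $s$ means high confidence. The curve $e_{k,y}(s)=\mathbb P(b_k=1\mid s,y)$ is nondecreasing, and
$$|e_{k,y}(s)-e_{k,y}(s')|\le L\,|\operatorname{logit}s-\operatorname{logit}s'|.$$

## 4 Methodology

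We first define the quantity that measures depth, then describe the controller and state the guarantees. All proofs are in Appendix B.

### 4.1 The Depth Coefficient

A dyadic interval of level $j\ge0$ has the form $I=[i2^{-j},(i+1)2^{-j})\subseteq[0,1)$. Put $J=\lceil4\log_2B\rceil$. For a probability measure $\mu$ on $[0,1)$, define
$$w(I)=|I|^{1/3}\mu(I)^{2/3},\qquad \Lambda_J(\mu)=\sum_{|I|>2^{-J}}w(I).$$
For a feasible exit law $p$, put $r_k=r_k(p)$. Its *depth coefficient* is
$$\Lambda=\max\big\{\Lambda_J(\mu):\ \mu\text{ is supported on }\{r_2,\dots,r_K\}\big\}.$$
This is a concave maximization. When the budgets bind, $r_k=\gamma_k$, so $\Lambda$ depends only on the budgets and $B$.

**Lemma 4.1.** If $N_j$ intervals of level $j$ contain one of $r_2,\dots,r_K$, then
$$1\le\Lambda\le\sum_{j<J}(N_j2^{-j})^{1/3}\le\min\{J,\ \log_2K+6\}.$$

### 4.2 Routing with a Tree of Counters

A *counter of radius $R$* is a walk on $\{-R,\dots,R\}$. With $\omega(u)=(R^2-u^2)_+^{12}$, it moves from $s$ to $s\pm1$ with probabilities $(1\pm\beta(s))/2$, where
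$$\beta(s)=\frac{\omega(s+\frac12)-\omega(s-\frac12)}{\omega(s+\frac12)+\omega(s-\frac12)} .$$
Its stationary law is proportional to the denominator.

We attach a counter $S_I$ to every dyadic interval $I$ with $|I|>2^{-J}$ that contains one of $r_2,\dots,r_K$. For a maximizer $\mu$ in the definition of $\Lambda$, its radius is
$$R_I=\left\lceil\frac B4\left(\frac{(|I|/\mu(I))^{1/3}}{\Lambda}+\frac1J\right)\right\rceil. \tag{1}$$
The counters start independently in their stationary laws. Let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. The counters define a probability density
$$f(u)=\prod_I\big(1+\beta_I\chi_I(u)\big),\qquad\beta_I=\beta(S_I).$$

The *cell* of layer $k$ is $[r_{k+1},r_k)$. The controller routes the job with the exit law that $f$ induces on the cells. It then draws a position $X$ from $f$ conditioned on the cell of the exit layer, and adds $\chi_I(X)$ to each $S_I$. Thus $X$ has density $f$, and at most $J$ counters change. Appendix A gives the full algorithm.

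### 4.3 Theoretical Guarantees

**Theorem 4.2 (Achievability).** Let $\pi$ be a feasible $(L,\kappa)$-smooth rule with depth coefficient $\Lambda$, and let $B\ge B_0$. Algorithm 1 keeps $Q_k(t)\le B$ surely for all $k,t$. Its expected average error over any horizon is at most
$$\operatorname{err}(\pi)+C(1+L)\kappa^{-13}\,\frac{\Lambda^3}{B^2}.$$

The cube has a simple origin. A counter costs about $|I|/R_I^2$ in error, and the backlog of layer $k$ is about $\sum_{I\ni r_k}R_I$. The next theorem shows that no policy improves on this accounting by more than a constant factor.

**Theorem 4.3 (Converse).** Let Assumption 3.2 hold and let $B\ge B_0$. Let $\mu$ be a probability measure with masses $\mu_k$ at $\gamma_2,\dots,\gamma_K$, such that $\alpha\mu_k\le\sqrt B\,\lambda_k$ for all $k$. Suppose that either $\Lambda_J(\mu)\ge C_0$, or $\mu$ is a point mass in $[0.1,0.9]$. Then every policy with all $\bar Q_k$ finite and $\sum_k\mu_k\bar Q_k\le B$ has gap at least
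$$c\,\alpha\,\frac{\Lambda_J(\mu)^3}{B^2}.$$

**Corollary 4.4 (Optimal Trade-off).** Let Assumption 3.2 hold. Suppose that an optimal rule is $(L,\kappa)$-smooth and that some budget lies in $[0.1,0.9]$. For $B\ge\max\{B_0,(\alpha/\min_k\lambda_k)^2\}$,
$$c\,\alpha\,\frac{\Lambda^3}{B^2}\le\varepsilon_{\rm mean}(B)\le\varepsilon_{\rm cap}(B)\le C(1+L)\kappa^{-13}\,\frac{\Lambda^3}{B^2}.$$

Under Assumption 3.3, a *threshold rule* stops a type-$y$ job at layer $k$ when its quantile is at most some $h_{k,y}$. Let $\nu_y$ be the type frequencies, $p^y$ the exit law of type $y$, and $p=\sum_y\nu_yp^y$. The *overlap* of the rule is
$$\theta=\sum_y\nu_y\theta_y,\qquad \theta_y=\min_{k:p_k>0}p^y_k/p_k.$$
With one type, $\theta=1$.

**Proposition 4.5.** Under Assumption 3.3, threshold rules attain $\Phi(q)$ for every $q$. A threshold rule with overlap at least $\theta>0$ is $(L/\theta,\theta)$-smooth, and the rules $\pi_q$ can be taken to be threshold rules.

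### 4.4 Multi-Destination Offloading

Now let the layers contain $N$ nodes in total, with a single entry node of budget $1$. A node may offload to any node of the next layer. Each node has its own model, budget and queue, and $\Phi^*$ is again the least error of a feasible static rule.

**Theorem 4.6.** Suppose there is one task type and Assumption 3.3 holds across nodes. For every $B\ge2$, a policy that knows the job distribution achieves
$$\varepsilon_{\rm cap}(B)\le C(1+L)\,\frac{\log^3(NB)}{B^2}.$$

Chains are a special case. By Corollary 5.2 below, this order is therefore optimal in the worst case when $N$ and $B$ are polynomially related.

### 4.5 Learning under Terminal-Only Feedback

Return to the chain. The confidence distributions and error curves are now unknown, and the errors of a job are revealed only if it reaches the oracle.

We replace quantiles by ranks. To stop with probability $h$, layer $k$ ranks the new confidence among the $n$ that it has recorded for this type, including the new one. It rounds $nh$ without bias to an adjacent integer $M$, and stops if the new confidence is among the top $M$.

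**Theorem 4.7.** Let Assumption 3.3 hold and let $B\ge B_0$. In each case below, there is a policy that keeps all queues at most $B$ surely and has the stated expected average error over $T$ jobs.

(a) Suppose there is one type and $p_k=\gamma_k-\gamma_{k+1}$ is an optimal exit law. Using only the budgets and $B$, and *no feedback*, the error is at most
$$\Phi^*+C(1+L)\frac{\Lambda^3}{B^2}+\frac{2LK(1+\ln T)}{T}.$$

(b) Suppose $\nu$ and $T$ are known, and some optimal threshold rule has overlap at least a known $\theta>0$. With terminal-only feedback, the error is at most
$$\Phi^*+\frac{C(1+L)}{\theta^{14}}\,\frac{\log^3\min\{K,B\}}{B^2}+C\left(\frac{K^2|\mathcal Y|}{\gamma_KT}\right)^{1/3}+\frac{2LK|\mathcal Y|(1+\ln T)}{T}.$$

We do not claim that the terms that vanish with $T$ are optimal.

## 5 Examples

The assumptions can hold for any budget profile, with $L$, $\kappa$ and $\alpha$ independent of depth. Given the budgets, put $p_k=\gamma_k-\gamma_{k+1}$ and $h_k=p_k/\gamma_k$. The *logistic hierarchy* has one type, independent layers, and error curves defined by
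$$\operatorname{logit}e_k(s)=\operatorname{logit}s-\operatorname{logit}h_k .$$

**Proposition 5.1.** The logistic hierarchy satisfies Assumption 3.3 with $L=1/4$. It satisfies Assumption 3.2 with $\alpha=1/200$ and $\lambda_k\ge p_k/8$.

**Corollary 5.2.** For the logistic hierarchy, every $K\ge2$ and every $B\ge B_0$, the following rates hold with absolute constants.

| Budgets | $\varepsilon_{\rm mean}(B)$ and $\varepsilon_{\rm cap}(B)$ |
|---|---|
| Geometric, $\gamma_k=2^{1-k}$ | $\Theta(1/B^2)$ |
| Evenly spaced, $\gamma_k=(K+1-k)/K$ | $\Theta(\log^3\min\{K,B\}/B^2)$ |

By Theorem 4.7(a), both rates are attained without labels. For evenly spaced budgets, the drift constant of the quadratic Lyapunov function is of order $\sum_k\gamma_k(1-\gamma_k)=\Theta(K)$. This gives the comparison with $K/B$ in Section 1.

## 6 Conclusion

Under smoothness and curvature, the long-run cost of bounded backlog in a congested chain is $\Theta(\Lambda^3/B^2)$. Depth costs only a constant factor when the budgets decrease geometrically, and a cubed logarithm in the worst case. Our results assume unit costs, one arrival per slot and fixed model placement. The counters are shared between layers, and we have not optimized the constants. It remains open whether the same rates are possible when each node sees only the queue of its next hop.

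## References

- G. Al-Atat, P. Datta, S. Moharir and J. P. Champati. Regret bounds for online learning for hierarchical inference. MobiHoc, 2024.
- N. Bansal, H. Jiang, S. Singla and M. Sinha. Online vector balancing and geometric discrepancy. STOC, 2020.
- R. Berry and R. Gallager. Communication over fading channels with delay constraints. IEEE Trans. Inf. Theory, 2002.
- H. B. Beytur, A. G. Aydin, G. de Veciana and H. Vikalo. Optimization of offloading policies for accuracy-delay tradeoffs in hierarchical inference. INFOCOM, 2024.
- D. Bilyk, S. Neumayer and T. Ullrich. The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$. arXiv:2611.09495, 2026.
- A. Chakrabarti, R. Guérin, C. Lu and J. Liu. Real-time edge classification: optimal offloading under token bucket constraints. Symposium on Edge Computing, 2021.
- R. Dwivedi, O. Feldheim, O. Gurel-Gurevich and A. Ramdas. The power of online thinning in reducing discrepancy. Probab. Theory Relat. Fields, 2019.
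- G. Halász. On Roth's method in the theory of irregularities of point distributions. Recent Progress in Analytic Number Theory, 1981.
- G. Huang et al. Multi-scale dense networks for resource efficient image classification. ICLR, 2018.
- Y. Lei. Tusnády's problem and online two-sample thinning. arXiv:2611.08455, 2026.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.
- M. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. IEEE Trans. Inf. Theory, 2007.
- M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems.* 2010.
- W. Schmidt. Irregularities of distribution VII. Acta Arith., 1972.
- G. Smirnov. Optimal discrepancy for triangles. arXiv:2610.00375, 2026.
- M. Talagrand. The small ball problem for the Brownian sheet. Ann. Probab., 1994.
- V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World.* 2005.
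- H. Zhang, S. Cha, H. B. Beytur, K. S. Chan, G. de Veciana and H. Vikalo. Online learning for multi-layer hierarchical inference under partial and policy-dependent feedback. arXiv:2603.04247, 2026.

## Appendix A Algorithm Pseudo Code

**Algorithm 1.** Initialize the counters of Section 4.2. In slot $t$:

1. If $B^2$ divides $t$, stop the job at layer 1 and leave the counters unchanged. All other slots are *regular* and use steps 2–5.
2. Form $f$ and put $q_k=\int_{r_{k+1}}^{r_k}f$.
3. If $|q_k-p_k|\le\kappa p_k$ for all $k$, route with $\pi_q$. Otherwise draw the exit layer from $q$, ignoring the confidences.
4. If the job is about to enter a layer $k$ with $r_k<B^{-2}$, stop it instead, and draw $X_t$ from $f$ conditioned on $[0,r_k)$. If this does not happen, draw $X_t$ from $f$ conditioned on the cell of the exit layer.
5. Add $\chi_I(X_t)$ to each counter $S_I$.

## Appendix B Theoretical Analysis

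### B.1 Proof of Lemma 4.1

Let $\Sigma_j$ be the sum of $w(I)$ over level $j$. Then $\Sigma_0=1$, and Hölder's inequality gives $\Sigma_j\le(N_j2^{-j})^{1/3}$. Now use $N_j\le\min\{2^j,K\}$ and sum a geometric series. ∎

We also note for later that $\Sigma_j$ is nonincreasing, since $2^{-1/3}(a^{2/3}+b^{2/3})\le(a+b)^{2/3}$.

### B.2 Counter Trees

**Lemma B.1.** Consider counters on a family of dyadic intervals of length greater than $2^{-J}$. Suppose the family is closed under taking ancestors, and $\sum_{I\ni u}R_I^{-2}\le1$ for all $u$. Start the counters independently in stationarity. Repeatedly draw a point from $f$ and update them.

1. After any fixed number of draws,
$$\mathbb Ef(u)=1,\qquad \mathbb E(f(u)-1)^2\le C\sum_{I\ni u}R_I^{-2},\qquad \mathbb E\beta_I^{12}\le CR_I^{-12}.$$
2. Let $x\in[0,1]$, and suppose that every dyadic interval with $x$ in its interior has a counter. In any $n$ consecutive draws, the number of points below $x$ differs from $nx$ by at most the sum of the radii of those intervals.

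*Proof.* For one counter at state $s$, put $a=R+1-|s|$. The stationary weight of $s$ is at most $2(2Ra)^{12}$, and the total weight is at least $cR^{25}$. So $s$ has probability at most $Ca^{12}/R^{13}$.

We also have $|\beta(s)|\le C/a$. This is trivial for $a=1$. For $a\ge2$ it follows from
$$\beta(s)=\tanh\Big(\tfrac12\ln\frac{\omega(s+1/2)}{\omega(s-1/2)}\Big),\qquad |(\ln\omega)'(u)|\le\frac{12}{R-|u|}.$$
Summing over $s$ gives $\mathbb E\beta^2\le C/R^2$ and $\mathbb E\beta^{12}\le C/R^{12}$. By symmetry, $\mathbb E\beta=0$.

Drawing from $f$ amounts to descending the dyadic tree and going left at $I$ with probability $(1+\beta_I)/2$. We may therefore sample an independent stationary trajectory for each counter in advance, and consume one step at each visit. The number of steps consumed at $I$ depends only on the trajectories of its ancestors. Conditioning level by level shows that the current states are independent and stationary. Hence $\mathbb Ef(u)=1$ and $\mathbb Ef(u)^2=\prod_{I\ni u}(1+\mathbb E\beta_I^2)$, which proves part 1.

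For part 2, the Haar expansion of $\mathbf 1\{u<x\}-x$ involves only intervals with $x$ in their interior, and its coefficients lie in $[0,1/2]$. The sum of $\chi_I$ over the draws is the change in $S_I$, which is at most $2R_I$ in absolute value. ∎

### B.3 Proof of Theorem 4.2

**Step 1: The radii.** Move the maximizer $\mu$ toward the point mass at $r_k$. The derivative of $\Lambda_J$ cannot be positive. Hence $\mu(I)>0$ for every counter interval $I$, and
$$\sum_{I\ni r_k}(|I|/\mu(I))^{1/3}\le\Lambda .$$
By (1),
$$\sum_{I\ni r_k}R_I\le\frac B2+J,\qquad \sum_I\frac{|I|}{R_I^2}\le\frac{16\Lambda^3}{B^2},\qquad R_I\ge\frac B{4J}. \tag{2}$$
In particular, Lemma B.1 applies for $B\ge B_0$.

**Step 2: The backlog.** Layers with $r_k<B^{-2}$ are never visited. For any other $k\ge2$, let $x$ be the right endpoint of the level-$J$ interval containing $r_k$. Then $x\le r_k+B^{-4}\le r_k(1+B^{-2})$. Every dyadic interval with $x$ in its interior contains $r_k$ and has a counter.

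A window of $n$ slots has at most $n(1-B^{-2})+1$ regular slots, and a job visits layer $k$ only if $X_t<x$. By Lemma B.1 and (2), the number of visits is at most
$$nr_k+1+B/2+J\le n\gamma_k+B.$$
Thus $Q_k(t)\le B$.

**Step 3: The error.** In each regular slot, $\mathbb Eq=p$. Jensen's inequality, Lemma B.1 and (2) give
$$\mathbb E\chi^2(q\|p)\le\int\mathbb E(f-1)^2\le C\Lambda^3/B^2 .$$
Let $\mathcal E$ be the event that the test in step 3 of the algorithm fails. If every $|\beta_I|\le\kappa/(2J)$, then $|f-1|\le\kappa$ and the test passes. Markov's inequality therefore gives
$$\mathbb P(\mathcal E)\le C\,2^J\big(8J^2/(\kappa B)\big)^{12}.$$

Since $0\le f\le2^J$, the law $p+\kappa2^{-J}(q-p)$ is always covered by Definition 3.1. Errors lie in $[0,1]$, so that definition implies $-\langle g,q-p\rangle\le(1+L)2^J/\kappa$. Also, because $\mathbb Eq=p$,
$$\mathbb E\big[\langle g,q-p\rangle\mathbf 1_{\mathcal E^c}\big]=-\mathbb E\big[\langle g,q-p\rangle\mathbf 1_{\mathcal E}\big].$$
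The expected error of step 3 is thus at most
$$\operatorname{err}(\pi)+CL\Lambda^3/B^2+\mathbb P(\mathcal E)\big(1+(1+L)2^J/\kappa\big).$$
As $4^J\le4B^8$, the last term is at most $C(1+L)\kappa^{-13}B^{-2}$.

Step 4 of the algorithm stops a job early with probability below $B^{-2}$, because $X_t$ is marginally uniform. Step 1 affects at most a $B^{-2}$ fraction of the slots. Since $\Lambda\ge1$, the theorem follows. ∎

### B.4 Proof of Theorem 4.3 and Corollary 4.4

We test the queues against a random function $\Psi\le1$ that is correlated with the noise in the arrivals. Removing this correlation will require a large bias in the exit law.

**Step 1: Bias and waste.** Let $q_t$ be the exit law of job $t$ given the past, and put $d_t=d(q_t,p)$. Define the waste $W_k(t)\ge0$ by
$$Q_k(t)-Q_k(t-1)=\mathbf 1\{\ell_t\ge k\}-\gamma_k+W_k(t).$$
The conditional error of job $t$ is at least $\Phi(q_t)$. Moreover,
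$$\sum_{t\le T}\mathbb E(r_k(q_t)-\gamma_k)=\mathbb EQ_k(T)-\sum_{t\le T}\mathbb EW_k(t).$$
Queues grow by at most one per slot, so $Q_k(T)^2/2\le\sum_{t\le T}Q_k(t)$. As $\bar Q_k$ is finite, $\mathbb EQ_k(T)=o(T)$.

Let $\eta$ be the gap divided by $\alpha$. Assumption 3.2 and $\alpha\mu_k\le\sqrt B\lambda_k$ now give
$$\limsup_T\frac1T\sum_{t\le T}\mathbb Ed_t^2\le\eta,\qquad \limsup_T\frac1T\sum_{t\le T}\sum_k\mu_k\mathbb EW_k(t)\le\sqrt B\,\eta. \tag{3}$$

**Step 2: Positions.** Draw $X_t$ uniformly from $[\gamma_{\ell_t+1},\gamma_{\ell_t})$, so that $\mathbf 1\{\ell_t\ge k\}=\mathbf 1\{X_t<\gamma_k\}$. Its conditional density $f_t$ satisfies $\int(\sqrt{f_t}-1)^2=d_t^2$.

Using fresh randomness, couple $X_t$ maximally with a variable $U_t$ that is uniform given the past. Then $\mathbb P(X_t\ne U_t)\le\mathbb Ed_t$. Include these auxiliary variables in the past; the policy does not see them. The $U_t$ are i.i.d. uniform, and $(U_s)_{s>t}$ is independent of everything up to time $t$.

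**Step 3: Choice of intervals.** Put $c_1=1/(8\cdot80^2)$ and $c_2=c_1/32$. Fix an absolute multiple $D$ of $3$ such that $\rho=2^{-D/3}$ satisfies $3\rho\le c_2$. Put $J'=\lceil\frac18\log_2B\rceil$ and $m=2^{J'}\le2B^{1/8}$.

First suppose $\Lambda_J(\mu)\ge C_0$. Call $I$ *balanced* if each of its eighths has mass at least $\mu(I)/16$. Let $\mathcal V$ consist of the balanced intervals with $w(I)\ge m^{-2}$ whose level is a multiple of $D$ below $J'$. Put $A=\sum_{I\in\mathcal V}w(I)$.

Since $\Sigma_j$ is nonincreasing and $J\le32J'$, these levels have total weight at least $\Lambda_J(\mu)/(32D)$. Intervals with $w(I)<m^{-2}$ contribute at most $1$.

By strict concavity and compactness, the eighths of an unbalanced $I$ have total weight at most $(1-\delta)w(I)$, for an absolute $\delta>0$. The unbalanced intervals of level $j$ thus weigh at most $(\Sigma_j-\Sigma_{j+D})/\delta$. These bounds telescope to at most $1/\delta$. For large $C_0$ we conclude that
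$$\max\{1,\ c\Lambda_J(\mu)\}\le A\le J'. \tag{4}$$

For $I\in\mathcal V$, let $x_1,x_3,x_5$ be the $\mu$-barycenters of its first, third and fifth eighths. Write $x_3=\vartheta x_1+(1-\vartheta)x_5$, and note that $\vartheta\ge1/5$. Let $h_I$ be constant on each of these eighths and zero elsewhere, with $\mu$-integrals over them equal to
$$\vartheta\mu(I)/16,\qquad-\mu(I)/16,\qquad(1-\vartheta)\mu(I)/16.$$
Then $|h_I|\le1$ and $\int h_I\,d\mu=\int xh_I\,d\mu=0$. Define
$$H_I(u)=\int h_I(x)\,(\mathbf 1\{u<x\}-x)\,d\mu(x).$$
This function equals $\int_{x>u}h_I\,d\mu$. It is supported on $I$, and its oscillation on any subinterval $I'$ is at most $\mu(I')$. On the second eighth, $|H_I|\ge\mu(I)/80$. Hence
$$\int H_I=0,\qquad|H_I|\le\mu(I),\qquad\int H_I^2\ge c_1|I|\mu(I)^2. \tag{5}$$

If instead $\mu$ is a point mass in $[0.1,0.9]$, take $\mathcal V=\{[0,1)\}$ and $h_{[0,1)}=1$, and define $H_{[0,1)}$ by the same formula. Then $A=1$ and $\Lambda_J(\mu)\le5$, so (4) and (5) again hold. The rest of the proof covers both cases.

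**Step 4: The Riesz product.** Set
$$\sigma=\frac{4B}{c_2A},\qquad \tau_I=2^{\lceil\log_2(\sigma^2/w(I))\rceil},\qquad s_I=\sqrt{\tau_I|I|}.$$
For $B\ge B_0$,
$$\tau_I\le2\sigma^2m^2,\quad \tau_I/s_I\le2\sigma m^2,\quad s_I\ge\sigma m^{-1/3}\ge2,\quad s_I\mu(I)\ge\sigma w(I). \tag{6}$$
If $I'\in\mathcal V$ lies $iD$ levels above $I\in\mathcal V$, then $w(I)\le\rho^iw(I')$. Since $1/\rho$ is a power of two,
$$\tau_{I'}\le\rho^i\tau_I,\qquad\tau_{I'}/s_{I'}\le\rho^i\tau_I/s_I. \tag{7}$$

Let $T$ be a multiple of every $\tau_I$. For each $I$, divide time into consecutive periods of length $\tau_I$. Let $\epsilon_I(t)$ be $-1$ in the first half of each period and $1$ in the second half. With the sum taken over the period containing $t$, define
$$\xi_I(t)=\sin\Big(\sum_s\frac{H_I(U_s)}{s_I\,\mu(I)}\Big),\qquad \Psi(t,x)=1-\prod_{I\in\mathcal V}\big(1-\xi_I(t)\epsilon_I(t)h_I(x)\big).$$
Every factor is nonnegative, so $\Psi\le1$. The queues are also nonnegative. With $\Gamma(t,x)=\sum_{s=t}^T\Psi(s,x)$, summation by parts gives
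$$\sum_{t,k}\mu_kQ_k(t)\ \ge\ \sum_{t,k}\mu_kQ_k(t)\Psi(t,\gamma_k)\ =\ \sum_tG_t(X_t)+\sum_{t,k}\mu_kW_k(t)\Gamma(t,\gamma_k), \tag{8}$$
where $G_t(u)=\sum_k\mu_k(\mathbf 1\{u<\gamma_k\}-\gamma_k)\Gamma(t,\gamma_k)$.

**Step 5: Expanding the product.** The nonzero terms of $\Psi$ correspond to chains $I_1\supsetneq\dots\supsetneq I_n$. By (7), all time-dependent factors of such a term except $\epsilon_{I_1}$ are constant on each period of $I_1$. Summing the term from $t$ to $T$ therefore replaces $\epsilon_{I_1}(t)$ by $\Delta_{I_1}(t)$, where
$$\Delta_I(t)=\sum_{s=t}^T\epsilon_I(s)\in[0,\tau_I/2].$$
The time average of $\Delta_I$ is $\tau_I/4$. Also, each $h_{I_j}$ with $j<n$ is constant on $I_n$. Grouping the chains by their smallest interval gives
$$\Gamma(t,\cdot)=\sum_Ia_I(t)h_I,\qquad G_t=\sum_Ia_I(t)H_I,\qquad a_I(t)=\Delta_I(t)\xi_I(t)+a_I'(t).$$
Here $a'_I$ collects the chains of length at least two.

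Let a hat denote the same quantity at time $t$ with the summand containing $U_t$ deleted from every sine. Then $|\xi_I-\hat\xi_I|\le1/s_I$.

At most $2^{i-1}$ chains end at $I$ and begin $iD$ levels above it. Each has at most $i+1$ members. By (7), each contributes at most $\rho^i\tau_I/2$ to $a_I'$, and adding hats changes it by at most $(i+1)\rho^i\tau_I/(2s_I)$. Summing over $i\ge1$ yields
$$|a_I|,|\hat a_I|\le\tau_I,\qquad|a_I'-\hat a_I'|\le3\rho\,\tau_I/s_I,\qquad|a_I-\hat a_I|\le2\tau_I/s_I. \tag{9}$$
By (6), (7) and (9),
$$\|\Gamma\|_\infty,\ \|\hat G_t\|_\infty\le4\sigma^2m^2,\qquad\|G_t-\hat G_t\|_\infty\le8\sigma m^2. \tag{10}$$
In particular,
$$\mathbb EG_t(X_t)\ge\mathbb E(G_t-\hat G_t)(U_t)+\mathbb E\hat G_t(X_t)-16\sigma m^2\,\mathbb Ed_t. \tag{11}$$

**Step 6: The contribution of the noise.** Write $\xi_I=\sin(Y+Z)$, where $Z=H_I(U_t)/(s_I\mu(I))$. The variables $Y$ and $Z$ are independent, $|Z|\le1/2$, and $\mathbb EY^2\le1$ by (5). Thus $\mathbb E\cos Y\ge1/2$, and Taylor's theorem gives
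$$\mathbb E[(\xi_I-\hat\xi_I)Z]\ge\mathbb E\cos Y\cdot\mathbb EZ^2-\tfrac12\mathbb E|Z|^3\ge\tfrac14\mathbb EZ^2 .$$
By (5), $\mathbb E[(\xi_I-\hat\xi_I)H_I(U_t)]\ge c_1|I|\mu(I)/(4s_I)$. Multiplying by $\Delta_I(t)$ and averaging over time gives at least $c_1s_I\mu(I)/16=2c_2s_I\mu(I)$.

By (9), the longer chains subtract at most $3\rho(\tau_I/s_I)|I|\mu(I)\le c_2s_I\mu(I)$. Summing over $I$ and using (6),
$$\frac1T\sum_t\mathbb E(G_t-\hat G_t)(U_t)\ge c_2\sigma A=4B. \tag{12}$$

**Step 7: What the policy can cancel.** For $I\subsetneq I'$, the zero mean of $H_I$ and the oscillation bound on $H_{I'}$ give $|\int H_IH_{I'}|\le|I|\mu(I)^2=w(I)^3$. With (7) and (9),
$$\|\hat G_t\|_2^2\le\sum_I\tau_I^2w(I)^3\Big(1+2\sum_{i\ge1}\rho^i\Big)\le8\sigma^4A .$$
The function $\hat G_t$ has integral zero and depends only on $(U_s)_{s\ne t}$. Given the past and $(U_s)_{s>t}$, the point $X_t$ still has density $f_t$. Since $f_t-1=2(\sqrt{f_t}-1)+(\sqrt{f_t}-1)^2$,
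$$|\mathbb E\hat G_t(X_t)|=\Big|\mathbb E\int\hat G_t\,(f_t-1)\Big|\le6\sigma^2\sqrt A\;\mathbb Ed_t+4\sigma^2m^2\,\mathbb Ed_t^2. \tag{13}$$

**Step 8: Conclusion.** Take expectations in (8), divide by $T$, and let $T\to\infty$ through multiples of the periods. By (3) and (10)–(13),
$$B\ge4B-6\sigma^2\sqrt{A\eta}-4\sigma^2m^2(1+\sqrt B)\eta-16\sigma m^2\sqrt\eta .$$
Suppose that $\sigma^2\eta\le(c_2/24)^2A$. The first subtracted term is then at most $B$. The other two sum to at most $Cm^2\sqrt B\,A\le CB^{3/4}\log B$, which is at most $B$ for $B\ge B_0$. This gives $B\ge2B$, a contradiction. Hence $\eta\ge cA^3/B^2$, and (4) completes the proof. ∎

For Corollary 4.4, curvature forces every optimal rule to have exit law $p$, so Theorem 4.2 gives the upper bound. For the lower bound, apply Theorem 4.3 to a maximizing $\mu$ if $\Lambda\ge C_0$. Otherwise apply it to a point mass at a budget in $[0.1,0.9]$. ∎

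### B.5 Proof of Proposition 4.5

Fix a type and put $F_k(h)=\int_0^he_k$. Reaching layer $k$ is independent of $(z_k,b_k)$. Stopping there with conditional probability $h$ therefore contributes conditional error at least $F_k(h)$, with equality for a threshold. The least error with exit law $q$ is
$$\Phi_y(q)=\sum_{k<K}r_k(q)F_k(h_k(q)),\qquad h_k(q)=q_k/r_k(q). \tag{14}$$
This function is continuous, which proves the first claim.

Let $\operatorname{kl}$ denote binary relative entropy. For $0<h<1$, integrating the regularity condition gives
$$F_k(h')-F_k(h)-e_k(h)(h'-h)\le L\operatorname{kl}(h'\|h)\le L\frac{(h'-h)^2}{h(1-h)}. \tag{15}$$
Take $q\ll p^y$, $h=h_k(p^y)$ and $h'=h_k(q)$. If $h\in\{0,1\}$, then $h'=h$ whenever the layer is reached. Multiply (15) by $r_k(q)$ and sum over $k$. The tangent terms are linear in $q$, and the entropy terms sum to $\operatorname{KL}(q\|p^y)$ by the chain rule. So for some $g_y$,
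$$\Phi_y(q)\le\Phi_y(p^y)+\langle g_y,q-p^y\rangle+L\chi^2(q\|p^y).$$

We may assume that the overlap equals $\theta$. Given $|q-p|\le\theta p$, give type $y$ the exit law $q^y=p^y+(\theta_y/\theta)(q-p)$. These are probability laws with mixture $q$, and they are affine in $q$. They satisfy $\chi^2(q^y\|p^y)\le\theta_y\theta^{-2}\chi^2(q\|p)$. Averaging over $y$ proves the second claim. ∎

### B.6 Proof of Theorem 4.6

**Step 1: Flows.** Let $x_n$ and $o_n$ be the probabilities that a static rule stops at node $n$ and offloads from it. As in (14), the least error with these flows is
$$\sum_n(x_n+o_n)F_n\big(x_n/(x_n+o_n)\big),$$
where oracle nodes have $F_n=0$ and $o_n=0$. Any flows conserved between layers can be realized. On entering a layer, choose $n$ with probability proportional to $x_n+o_n$, and use the threshold $x_n/(x_n+o_n)$. Fix optimal flows, with exit law $p$ on the layers.

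**Step 2: The policy.** In this proof put $J=\lceil\log_2(8NB^4)\rceil$. If $B^2\le C_1J^3$ for a large absolute $C_1$, stopping every job at entry proves the theorem. Otherwise use complete counter trees with $J$ levels and common radius $R=\lfloor B/(10J)\rfloor$.

A main tree selects the exit layer, using cells of lengths $p_k$. Each layer has two further independent trees. One selects the node for jobs that stop there, with cells proportional to $x_n$. The other selects the node for jobs that pass through, with cells proportional to $o_n$.

The current densities define conserved flows $(u_nx_n,v_no_n)$, which we realize as in Step 1. We then draw the tree positions conditionally on the realized path, and update the trees that were used. As before, we skip every $B^2$-th slot. We also stop a job before it enters a node with $x_n+o_n<1/(NB^2)$, and sample the rest of its path virtually.

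**Step 3: The backlog.** By Lemma B.1, an interval of length $a$ receives at most $j(a+2^{1-J})+2JR$ of any $j$ consecutive draws. Apply this to the main tree and then to the two layer trees. In $j$ consecutive regular slots, node $n$ receives at most $j(x_n+o_n+8\cdot2^{-J})+8JR$ jobs.

For a node that can be visited, $8\cdot2^{-J}\le(x_n+o_n)/B^2$. The skipped slots absorb this excess, so its backlog is at most $8JR+2\le B$.

**Step 4: The error.** The number of uses of a layer tree depends only on the main tree. Hence $u_n$ and $v_n$ are each products of two independent averages of tree densities. By Lemma B.1 they have mean one and variance at most $CJ/R^2$.

Subtract from the error at node $n$ its tangent at the optimal flows. The tangent is linear, so its expectation is the optimal error at $n$. Call the remainder $\mathcal D_n$; it is zero if $x_no_n=0$. Otherwise put $h=x_n/(x_n+o_n)$ and $\bar u=hu_n+(1-h)v_n$. When $\bar u>0$, the threshold moves by $h(1-h)(u_n-v_n)/\bar u$. The bound $0\le e_n\le1$ and (15) give, respectively,
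$$\mathcal D_n\le x_n|u_n-v_n|,\qquad\mathcal D_n\le Lx_n(u_n-v_n)^2/\bar u .$$
Use the second inequality if $u_n,v_n\ge1/2$, and the first otherwise. In both cases,
$$\mathcal D_n\le4(1+L)\,x_n\big((u_n-1)^2+(v_n-1)^2\big).$$
Since $\sum_nx_n=1$, the expected total is at most $C(1+L)J^3/B^2$. Skipping and early stopping add at most $2/B^2$. ∎

### B.7 Proof of Theorem 4.7

**Step 1: Ranks.** For each layer and type, the recorded pairs can be drawn from an i.i.d. sequence fixed in advance. Sequential ranks are independent and uniform, as in conformal prediction (Vovk et al., 2005). The first $n$ ranks are also independent of the order statistics of the first $n$ confidences.

Algorithm 1 with the rank rule uses the confidences only through their ranks. It therefore stops with conditional probability exactly $h$. The law of the counters and the sure backlog bound are unchanged.

Let $\Theta$ be the $M$-th smallest of $n-1$ independent uniform variables, with $\Theta=0$ for $M=0$ and $\Theta=1$ for $M=n$. Given the controller's history, the probability of stopping and erring is
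$$\int_0^1e(s)\,\mathbb P\big(\operatorname{Bin}(n-1,s)\le M-1\big)\,ds=\mathbb EF(\Theta).$$
Given $M$, the variable $\Theta$ has mean $M/n$ and variance $(M/n)(1-M/n)/(n+1)$. Also $\operatorname{Var}M\le nh(1-h)$. Thus $\mathbb E\Theta=h$ and $\operatorname{Var}\Theta\le2h(1-h)/n$.

By (15), the excess over $F(h)$ is at most $2L/n$; it is zero if $h\in\{0,1\}$. Summing over visits, layers and types gives at most $2LK|\mathcal Y|(1+\ln T)$. Theorem 4.2 and Proposition 4.5 now prove (a).

**Step 2: Exploration.** For (b), begin with $n$ blocks of $\lceil1/\gamma_K\rceil$ slots. Send the first job of each block to the oracle, and stop the others at layer 1. Every queue stays at most $1$ and is empty at the end of each block. This phase lasts at most $2n/\gamma_K$ slots.

Suppose $n_y$ of the probes have type $y$. Estimate $F_{k,y}(h)$ by the fraction of them that are wrong at layer $k$ and among its $\lfloor hn_y\rfloor$ most confident. Use $0$ if $n_y=0$.

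The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) implies that an empirical distribution function of $j$ samples has expected uniform error at most $C/\sqrt j$. Apply it to the quantile $s$, and to the variable that equals $s$ when $b_k=1$ and $2$ otherwise. Since $F_{k,y}$ is 1-Lipschitz,
$$\mathbb E\sup_h|\hat F_{k,y}(h)-F_{k,y}(h)|\le C\,\mathbb E(n_y+1)^{-1/2}\le C(n\nu_y)^{-1/2}.$$
By (14), the errors of all threshold rules are estimated uniformly to within $CK\sqrt{|\mathcal Y|/n}$ in expectation.

**Step 3: Exploitation.** Among feasible threshold rules with overlap at least $\theta$, choose one whose estimated error is within $1/n$ of the infimum. This class depends only on $\nu$, $\theta$ and the budgets. Run Algorithm 1 around the chosen rule, with fresh rank records.

Take $n=\lceil(\gamma_KKT)^{2/3}|\mathcal Y|^{1/3}\rceil$. Theorem 4.2, Proposition 4.5, Lemma 4.1 and Step 1 then give (b). If the exploration phase outlasts the horizon, the stated bound is trivial. ∎

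### B.8 Proof of Proposition 5.1 and Corollary 5.2

The logistic function is $1/4$-Lipschitz, so Assumption 3.3 holds. Writing $h=h_k$, we have
$$e_k(s)-\tfrac12=\frac{s-h}{2\,(s(1-h)+h(1-s))}.$$
Put $\mathcal D_k(h')=\int_h^{h'}(e_k-\frac12)$ and $a=\min\{h+h',2-h-h'\}$. For $s$ between $h$ and $h'$, the denominator above is at most $4a$. Therefore
$$\mathcal D_k(h')\ge\frac{(h'-h)^2}{8a}\ge\frac{d^2(h',h)}{16},$$
where $d$ is applied to Bernoulli laws.

Set $\lambda_k=\mathcal D_k(0)\ge h_k/8\ge p_k/8$ for $k<K$, and set $\lambda_K=1/2$. Then $F_k(h')=h'/2-\lambda_k+\mathcal D_k(h')$, so (14) gives
$$\Phi(q)+\sum_{k\ge2}\lambda_k(r_k(q)-\gamma_k)=\Phi(p)+\mathcal D(q),\qquad \mathcal D(q)=\sum_{k<K}r_k(q)\,\mathcal D_k(h_k(q)).$$
The function $\mathcal D$ is a sum of perspectives of convex functions, so it is convex, and $\mathcal D(p)=0$. Telescoping gives the identity
$$d^2(q,p)=\sum_{k<K}\sqrt{r_k(q)r_k(p)}\;d^2(h_k(q),h_k).$$
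Apply it to $\bar q=(p+q)/2$, for which $r_k(p)\le2r_k(\bar q)$ and $d^2(\bar q,p)\ge d^2(q,p)/16$. We obtain
$$\mathcal D(q)\ge2\mathcal D(\bar q)\ge\frac{2\,d^2(\bar q,p)}{16\sqrt2}\ge\frac{d^2(q,p)}{200}.$$
This proves Proposition 5.1.

For geometric budgets, $N_j\le j+1$, so $\Lambda=O(1)$ by Lemma 4.1. The upper bound follows from Theorem 4.2 and Proposition 4.5. For the lower bound, apply Theorem 4.3 to the point mass at $\gamma_2=1/2$, where $\lambda_2\ge1/32$.

For evenly spaced budgets, the upper bound follows in the same way. For the lower bound, take $\mu$ uniform on $\gamma_2,\dots,\gamma_K$. Since $\lambda_k\ge1/(8K)$, we have $\alpha\mu_k\le\lambda_k$. Every dyadic interval with $|I|\ge4/K$ has $\mu(I)\ge|I|/2$, so $\Lambda_J(\mu)\ge c\log\min\{K,B\}$.

If $\Lambda_J(\mu)\ge C_0$, Theorem 4.3 gives the claim. Otherwise, for $B\ge B_0$, the depth $K$ is bounded by an absolute constant. The claim then follows from the point mass at $\lfloor K/2\rfloor/K$. ∎
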